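# Worst-case complexity of constrained image recovery: when is the quadratic extension optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization, over a closed convex set $C$, of a convex prior $f$ plus a data term which blows up at zero intensity. Chaux, Pesquet and Pustelnik smooth such a term by a quadratic extension. We compare this technique with all deterministic algorithms which know the data term completely and access $f$ and $C$ through $k$ proximity operator evaluations.

Errors are measured per pixel, in the worst case over all image sizes. The initial gap and distance to a solution are bounded, the initial intensities are at least $1$, and the feasible intensities lie in $[0,M]$, with $2\le M\le+\infty$. For bounded observations and large $k$, the best possible error is of order $\min\{k^{-2/3},M/k\}$ under Poisson noise and $\min\{k^{-1/2},M/k\}$ under signal-dependent Gaussian noise. The first term is attained by an accelerated iteration on the quadratic extension, and the second by a conditional gradient iteration. We also treat strongly convex priors, and we find the worst-case threshold at which the extension becomes exact.

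## 1 Introduction

In photon-limited imaging, the negative log-likelihood has unbounded curvature near zero intensity. The usual guarantees for forward-backward methods are then unavailable.

Let $\mathcal H$ be a Euclidean space. Endow $\mathcal G=\mathbb R^N$ with the per-pixel inner product $\langle u,v\rangle=\frac1N\sum_iu^{(i)}v^{(i)}$. We write $\Gamma_0(\mathcal H)$ for the proper lower semicontinuous convex functions on $\mathcal H$, $\iota_C$ for the indicator function of $C$, and $P_C$ for the projection onto $C$.

**Problem 1.1.** Let $C\subset\mathcal H$ be closed and convex, let $f\in\Gamma_0(\mathcal H)$, let $L\colon\mathcal H\to\mathcal G$ be linear, and let $\psi_1,\dots,\psi_N\in\Gamma_0(\mathbb R)$. Minimize
$$h=f+g+\iota_C,\qquad g(x)=\frac1N\sum_{i=1}^N\psi_i\big((Lx)^{(i)}\big).$$

Chaux, Pesquet and Pustelnik [5] replace each $\psi_i$ by a parabola wherever its curvature exceeds a parameter $\theta$. They prove that the solution is unchanged once $\theta$ exceeds an unspecified threshold [5, Proposition 5.4(v)]. They also observe that a large $\theta$ slows their algorithms down. This leaves open whether the trade-off is a defect of the extension or a feature of the problem.

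Later methods avoid the extension by using the proximity operator or the conjugate of $\psi_i$ [4, 8, 10, 19]. Their $O(1/k)$ guarantees, where available, depend on the size of the dual variables. Bregman gradient methods converge at rate $O(1/k)$ [2], but they need a non-Euclidean proximity operator of $f+\iota_C$. Conditional gradient methods also reach $O(1/k)$ [3, 16, 22]. To our knowledge, their constants depend on the dimension, the total photon count, or the curvature on a sublevel set.

The closest lower bounds concern bilinear saddle-point problems [17], sums of functions given by proximal oracles [21], and Bregman methods with an adversarial kernel [6]. They rely on specially designed objectives, and do not cover a prescribed likelihood which is known to the algorithm.

We prove such a lower bound, together with matching upper bounds. Under Assumptions 2.1 and 2.2 below, the results are as follows.

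- If the intensity range $M$ is large enough in terms of $k$, the quadratic extension with acceleration is optimal among deterministic algorithms, up to an absolute factor. In particular, for Poisson data and $M=+\infty$, the optimal error is of order $k^{-2/3}$. No $O(1/k)$ bound can then hold uniformly in the image size.
- For smaller ranges, the optimal error for both noise models of [5] is of order $M/k$.
- For a strongly convex prior with small modulus, a restarted version is optimal under a similar range condition. For Poisson data, that condition does not depend on the accuracy.

The hard instances are denoising problems over a polytope, and their size grows with $k$. We make no claim about randomized algorithms, or about methods which exploit an explicit description of $f$ and $C$.

Section 2 gives the setting and the exactness threshold. Section 3 analyzes two algorithms. Section 4 contains the lower bound and the resulting optimal rates, which Section 5 specializes to the two noise models.

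## 2 Some properties of the quadratic extension

### 2.1 Context

The noise model is described by a reference function $\psi$.

**Assumption 2.1.** The function $\psi$ equals $+\infty$ on $]-\infty,0]$ and is twice continuously differentiable on $]0,+\infty[$, with $\psi(1)=\psi'(1)=0$. The function $\upsilon\mapsto\upsilon^2\psi''(\upsilon)$ is positive and nonincreasing.

Thus $\psi$ blows up at least logarithmically at $0$, and it satisfies [5, Assumption 5.1(ii)]. The main examples have $\psi''(\upsilon)=c\upsilon^{-q}$ with $q\ge2$. Integrating $\psi''(\upsilon)\le s^2\psi''(s)/\upsilon^2$ over $[s,1]$ gives
$$(\forall s\in\,]0,1])\qquad 0\le-\psi'(s)\le s\psi''(s).\tag{1}$$
For $\upsilon,\upsilon'>0$, set
$$D(\upsilon',\upsilon)=\psi(\upsilon')-\psi(\upsilon)-\psi'(\upsilon)(\upsilon'-\upsilon)=\int_\upsilon^{\upsilon'}(\upsilon'-t)\psi''(t)\,dt,$$
and let $D(0,\upsilon)=+\infty$.

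Fix $\Delta>0$, $R>0$ and $M\in[2,+\infty]$. We consider the following instances of Problem 1.1.

**Assumption 2.2.**

(i) $\|L\|\le1$. For $i$ in a nonempty set $\mathbb I$, $\psi_i$ is the sum of $w_i\psi$ and an affine function, where $w_i\in\,]0,1]$. For $i\notin\mathbb I$, $\psi_i(\upsilon)=\alpha_i\upsilon$ on $[0,+\infty[$, where $\alpha_i\ge0$.

(ii) $0\le(Lx)^{(i)}\le M$ for every $x\in C$ and every $i$.

(iii) A point $x_0\in C\cap\operatorname{dom}f$ is given, with $(Lx_0)^{(i)}\ge1$ for every $i$. The function $h$ has a minimizer $\widetilde x$, and $h(x_0)-h(\widetilde x)\le\Delta$.

(iv) $\|x_0-\widetilde x\|\le R$.

The nonnegativity in (ii) is also assumed in [5, Proposition 5.4(v)]. Both the criterion and the squared norms of [5] have been divided by $N$, so that $\theta$ keeps its meaning.

For $x\in C\cap\operatorname{dom}g$, write $\nabla g(x)=L^*\big(\psi_i'((Lx)^{(i)})\big)_{1\le i\le N}$, where $\psi_i'=\alpha_i$ if $i\notin\mathbb I$. Then, for $x'\in C$,
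$$g(x')-g(x)-\langle\nabla g(x),x'-x\rangle=\frac1N\sum_{i\in\mathbb I}w_iD\big((Lx')^{(i)},(Lx)^{(i)}\big).\tag{2}$$

For $i\in\mathbb I$, the quadratic extension $\psi_{\theta,i}$ agrees with $\psi_i$ on the half-line where $\psi_i''\le\theta$. To the left of this half-line, it is the tangent parabola of curvature $\theta$. For $i\notin\mathbb I$, it is $\upsilon\mapsto\alpha_i\upsilon$. The cut-off at negative values used in [5] is irrelevant on $C$, and we omit it.

Let $g_\theta$ and $h_\theta$ be the resulting data term and criterion. The function $g_\theta$ is convex, has a $\theta$-Lipschitz gradient, and satisfies $g_\theta\le g$. If $\theta=\psi''(s)$, then $g_\theta(x)=g(x)$ whenever all components of $Lx$ are at least $s$.

### 2.2 The exactness threshold

For $i\in\mathbb I$, define $\sigma_i\in\,]0,1[$ by $w_iD(1,\sigma_i)=N\Delta$, and set
$$\overline\theta=\max_{i\in\mathbb I}\psi_i''(\sigma_i).$$

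**Proposition 2.3.**

(i) Under Assumptions 2.1 and 2.2(i)–(iii), if $\theta\ge\overline\theta$, every minimizer of $h$ minimizes $h_\theta$.

(ii) Suppose that Assumptions 2.1 and 2.2(i) hold with $\mathcal H=\mathcal G$ and $L=\mathrm{Id}$. Let $C=[0,2]^N$ and $x_0=(1,\dots,1)$. Let $\widetilde g\colon\mathcal H\to\mathbb R$ be any function with a $\theta$-Lipschitz gradient. Suppose that, for every linear $f$ such that $h(x_0)-\min h\le\Delta$, every minimizer of $h$ minimizes $f+\widetilde g+\iota_C$. Then $\theta\ge\overline\theta$.

*Proof.* (i): A minimizer $\widetilde x$ of $h$ satisfies
$$(\forall x\in C)\qquad f(x)-f(\widetilde x)+\langle\nabla g(\widetilde x),x-\widetilde x\rangle\ge0.\tag{3}$$
Taking $x=x_0$ and using (2), we obtain $w_iD((Lx_0)^{(i)},(L\widetilde x)^{(i)})\le N\Delta$ for every $i\in\mathbb I$. Since $(Lx_0)^{(i)}\ge1$, this forces $(L\widetilde x)^{(i)}\ge\sigma_i$. Hence $\nabla g_\theta(\widetilde x)=\nabla g(\widetilde x)$, and (3) is the optimality condition for $h_\theta$.

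(ii): Fix $i\in\mathbb I$ and $\sigma\in[\sigma_i,1]$. Let $x_\sigma$ be $x_0$ with its $i$-th component replaced by $\sigma$, and let $f=-\langle\nabla g(x_\sigma),\cdot\rangle$. Then $x_\sigma$ minimizes $h$, and the initial gap is $w_iD(1,\sigma)/N\le\Delta$.

As $x_\sigma$ is interior to $C$, the hypothesis gives $\nabla\widetilde g(x_\sigma)=\nabla g(x_\sigma)$. So $\psi_i'$ is $\theta$-Lipschitz on $[\sigma_i,1]$, and $\theta\ge\psi_i''(\sigma_i)$. ∎

Thus no surrogate chosen independently of the prior is always exact with a smaller Lipschitz constant, even if it is nonseparable or nonconvex. For the logarithm, a priori bounds similar to (i) are used in empirical likelihood [18] and in market equilibrium problems [9].

Since $\overline\theta$ grows with $N$, a guarantee which is independent of the image size requires an inexact extension.

## 3 Iterative solutions with size-independent guarantees

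### 3.1 Forward-backward approach

We apply the accelerated scheme of Auslender and Teboulle [1], in the composite form of Tseng [20], to $h_\theta$. We then move slightly towards $x_0$. Combining smoothing with acceleration is due to Nesterov [15], and mixing with an interior point is a familiar device for logarithmic losses [11].

**Algorithm 3.1.**

① Choose $s\in\,]0,1]$ and $v_0=r_0\in C\cap\operatorname{dom}f$. Set $\theta=\psi''(s)$.

② For $j=0,\dots,k-1$, set $\tau_j=2/(j+2)$, $\gamma_j=(j+1)/(2\theta)$, and
$$\begin{aligned}y_j&=(1-\tau_j)v_j+\tau_jr_j,\\ r_{j+1}&=\operatorname{prox}_{\iota_C+\gamma_jf}\big(r_j-\gamma_j\nabla g_\theta(y_j)\big),\\ v_{j+1}&=(1-\tau_j)v_j+\tau_jr_{j+1}.\end{aligned}$$

③ Return $\widehat x=(1-s)v_k+sx_0$.

**Proposition 3.1.** Under Assumptions 2.1 and 2.2(i)–(iii),
$$h(\widehat x)-h(\widetilde x)\le\Delta s+\frac{2\psi''(s)\|v_0-\widetilde x\|^2}{k^2}.$$

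*Proof.* The function $\ell_j=f+g_\theta(y_j)+\langle\nabla g_\theta(y_j),\cdot-y_j\rangle$ is convex and lies below $h_\theta$ on $C$. We have $v_{j+1}-y_j=\tau_j(r_{j+1}-r_j)$ and $\theta\tau_j\le1/\gamma_j$. The descent lemma and the definition of $r_{j+1}$ therefore give
$$\begin{aligned}h_\theta(v_{j+1})&\le(1-\tau_j)\ell_j(v_j)+\tau_j\Big(\ell_j(r_{j+1})+\frac{\|r_{j+1}-r_j\|^2}{2\gamma_j}\Big)\\&\le(1-\tau_j)h_\theta(v_j)+\tau_j\Big(h_\theta(\widetilde x)+\frac{\|\widetilde x-r_j\|^2-\|\widetilde x-r_{j+1}\|^2}{2\gamma_j}\Big).\end{aligned}$$
Subtract $h_\theta(\widetilde x)$, multiply by $(j+1)(j+2)$ and sum. This yields
$$k(k+1)\big(h_\theta(v_k)-h_\theta(\widetilde x)\big)\le2\theta\|v_0-\widetilde x\|^2.$$
All components of $L\widehat x$ are at least $s$, so $h(\widehat x)=h_\theta(\widehat x)\le(1-s)h_\theta(v_k)+sh_\theta(x_0)$. The claim follows from $h_\theta\le h$ and $h(x_0)\le h(\widetilde x)+\Delta$. ∎

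### 3.2 Conditional gradient approach

Suppose now that $M<+\infty$ and $\psi''(\upsilon)=c\upsilon^{-q}$, with $q\ge2$. A proximal step with a large parameter approximately minimizes $f$ plus a linear function over $C$. We can therefore run the conditional gradient method on $h$ itself. Predetermined steps were already used for a Poisson likelihood in [16], and greedy mixture estimation [13] is a related precedent.

**Algorithm 3.2.**

① Choose $\gamma>0$ and set $j_0=\lceil11qM\rceil$.

② For $j=0,\dots,k-1$, set $\tau_j=2/(j+j_0+1)$ and
$$r_j=\operatorname{prox}_{\iota_C+\gamma f}\big(x_0-\gamma\nabla g(x_j)\big),\qquad x_{j+1}=(1-\tau_j)x_j+\tau_jr_j.$$

Each $x_j$ gives positive weight to $x_0$, so $\nabla g(x_j)$ is defined. The analysis uses no uniform bound on the curvature. Instead, the linearization errors telescope.

**Proposition 3.2.** Suppose that Assumptions 2.1 and 2.2 hold, with $M<+\infty$ and $\psi''(\upsilon)=c\upsilon^{-q}$. Set $\overline V=2\Delta+2^{q-1}c$. Then
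$$h(x_k)-h(\widetilde x)\le\frac{j_0\overline V}{k+j_0}+\frac{R^2}{2\gamma}.$$

*Proof.* Let $\varphi(\upsilon)=c\upsilon^{1-q}/(q-1)$, so that $\varphi'=-\psi''$. Put $\eta=R^2/(2\gamma)$, $\delta_j=h(x_j)-h(\widetilde x)$, and
$$V_j=\frac1N\sum_{i\in\mathbb I}w_i\varphi\big((Lx_j)^{(i)}\big),\qquad G_j=f(x_j)-f(r_j)+\langle\nabla g(x_j),x_j-r_j\rangle.$$

We first bound $V_j$. The point $r_j$ minimizes $f+\langle\nabla g(x_j),\cdot\rangle+\|\cdot-x_0\|^2/(2\gamma)$ over $C$. Comparison with $\widetilde x$ shows that $X_j:=G_j-\delta_j+\eta\ge0$.

For $\upsilon'\ge1$ and $\upsilon>0$, the integral formula for $D$ gives $D(\upsilon',\upsilon)\ge\frac12(\varphi(\upsilon)-\varphi(\frac12))$. Comparing $r_j$ with $x_0$ and using (2), we get
$$G_j\ge\delta_j-\Delta+\tfrac12\big(V_j-\varphi(\tfrac12)\big).$$
Since $\varphi(\frac12)\le2^{q-1}c$, it follows that
$$V_j\le\overline V+2X_j.\tag{4}$$

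We next bound the linearization error. Let $\upsilon=(Lx_j)^{(i)}$ and $\upsilon'=(Lx_{j+1})^{(i)}$. Then $|\upsilon'-\upsilon|\le\tau_jM$ and $\upsilon'\ge(1-\tau_j)\upsilon$. As $(q-1)\tau_j\le1/4$, Bernoulli's inequality gives $\varphi(\upsilon')-\varphi(\upsilon)\le\frac43(q-1)\tau_j\varphi(\upsilon)$. By convexity, $D(\upsilon',\upsilon)\le(\upsilon'-\upsilon)(\psi'(\upsilon')-\psi'(\upsilon))$. Consequently,
$$D(\upsilon',\upsilon)\le\tau_jM|\varphi(\upsilon)-\varphi(\upsilon')|\le\tau_jM\big(\varphi(\upsilon)-\varphi(\upsilon')\big)+\tfrac83(q-1)\tau_j^2M\varphi(\upsilon).$$
Together with (2) and the convexity of $f$, this yields
$$\delta_{j+1}\le(1-\tau_j)\delta_j+\tau_j(\eta-X_j)+\tau_jM(V_j-V_{j+1})+\tfrac83(q-1)\tau_j^2MV_j.$$

Set $\nu_j=j+j_0$ and $W_j=\nu_j(\nu_j-1)\delta_j+2(\nu_j-1)MV_j$. Multiplying the last inequality by $\nu_j(\nu_j+1)$ gives
$$W_{j+1}\le W_j+2\nu_j(\eta-X_j)+\big(2+\tfrac{32}3(q-1)\big)MV_j.$$
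The last term is at most $j_0V_j$. By (4) and $\nu_j\ge j_0$, we obtain $W_{j+1}\le W_j+2\nu_j\eta+j_0\overline V$.

Finally, $V_0\le\varphi(\frac12)$ and $2M\le j_0$, so $W_0\le j_0(j_0-1)\overline V$. Summation gives $W_k\le j_0(\nu_k-1)\overline V+\nu_k(\nu_k-1)\eta$, which proves the claim. ∎

## 4 A lower bound for all deterministic algorithms

By an *algorithm with $k$ calls* we mean a deterministic rule of the following kind. It receives $\mathcal H$, $L$, $(\psi_i)_i$, $x_0$ and the parameters of the class. It chooses $k$ pairs $(\gamma,y)\in\,]0,+\infty[\times\mathcal H$ adaptively, and obtains $\operatorname{prox}_{\iota_C+\gamma f}y$ for each. It then returns a point $\widehat x$.

All other computations are free, including gradients, proximity operators and arbitrary surrogates of $g$. No restriction is placed on the query points. When $f=0$, a call is a projection onto $C$.

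### 4.1 Construction of the hard problem

The construction uses a resisting oracle [14]. A small set of pixels is dark at the solution, and each vertex of $C$ other than $x_0$ lights just one of them. A good point must therefore combine many vertices, as in the sparsity lower bound for conditional gradient methods [12].

A projection onto a simplex usually reveals many vertices at once. We prevent this by adding a chain of orthogonal vectors, in the spirit of the lower bounds for smooth minimization (see [7]). The chain is placed on pixels where the data term is linear, and the following lemma keeps it within the intensity range. The lemma is proved in Appendix A.

We write $u\cdot v$ and $|u|$ for the unnormalized inner product and norm, and $\mathbf 1$ for a vector of ones.

**Lemma 4.1.** Let $a>0$ and $1\le j\le n$. Let $e_1,\dots,e_{j-1}\in\mathbb R^{6n}$ be pairwise orthogonal vectors of length $a$ such that $S=2(e_1+\dots+e_{j-1})\in[-a,a]^{6n}$. Let $\mathcal Y\subset\mathbb R^{6n}$ have at most $n+1$ elements. Then there is a vector $e_j$ of length $a$, orthogonal to $e_1,\dots,e_{j-1}$ and to $\mathcal Y$, such that $S+2e_j\in[-a,a]^{6n}$.

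**Proposition 4.2.** Let $\psi$ satisfy Assumption 2.1. Let $k\ge1$, $\alpha\ge2\Delta$ and $s\in\,]0,1]$, and suppose that $\theta=\psi''(s)$ satisfies $s\theta\ge7\Delta$. Set
$$n=2(k+1),\qquad a=ns,\qquad b=\max\{1,a\},\qquad N=\lceil2ns\theta/\Delta\rceil.$$
For every algorithm with $k$ calls, there is an instance of Problem 1.1 with the following properties.

(i) $\mathcal H=\mathcal G$, $L=\mathrm{Id}$, $f=0$, and $C$ is a polytope in $[0,2b]^N$. Each $\psi_i$ is either $\psi$ or $\upsilon\mapsto\alpha\upsilon$ on $[0,+\infty[$.

(ii) Assumption 2.2(iii) holds, and
$$\|x_0-\widetilde x\|^2\le\frac{\Delta}{2s\theta}\Big(1+\frac{4a^2}3\Big)+\frac{2\Delta^2}{\alpha^2}.\tag{5}$$

(iii) The output satisfies $h(\widehat x)-h(\widetilde x)\ge\Delta s/9$.

*Proof.* *The known data.* We have $N\ge14n\ge56$. The ratio $m=n/N$ satisfies
$$\frac{55}{56}\cdot\frac\Delta2\le ms\theta\le\frac\Delta2.\tag{6}$$
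Split the pixels into blocks $\mathbb I$, $\mathbb J$ and $\mathbb K$, of sizes $n$, $6n$ and $N-7n$. Set $\psi_i=\psi$ on $\mathbb I$, and $\psi_i(\upsilon)=\alpha\upsilon$ on the other two blocks. Define
$$x_0=(\mathbf 1,\;b\mathbf 1,\;\mathbf 1),\qquad\beta=\frac{N\Delta}{\alpha(N-7n)}\in\,]0,1].$$

*The answers.* Let $y_1,\dots,y_k$ be the query points. Put $y_{k+1}=\widehat x$, and $y_j=0$ for $k+1<j\le n$. Once $y_j$ is known, we make two choices.

- Choose an index $i_j\in\mathbb I\smallsetminus\{i_1,\dots,i_{j-1}\}$ at which $y_j$ is largest.
- Choose $e_j\in\mathbb R^{\mathbb J}$ by Lemma 4.1, where $\mathcal Y$ consists of $\mathbf 1$ and the $\mathbb J$-blocks of $y_1,\dots,y_j$.

With $(o_i)_{i\in\mathbb I}$ the canonical basis of $\mathbb R^{\mathbb I}$, set
$$\xi_j=2(e_1+\dots+e_{j-1})+e_j,\qquad p_j=\big(a\,o_{i_j},\;b\mathbf 1+\xi_j,\;(1-\beta)\mathbf 1\big),$$
and $C_j=\operatorname{conv}\{x_0,p_1,\dots,p_j\}$. The answer to the $j$-th query is $\pi_j=P_{C_j}y_j$.

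The final constraint set is $C=C_n$. Each $\xi_j$ is the midpoint of two points of $[-a,a]^{6n}$, so $C\subset[0,2b]^N$.

*Consistency of the answers.* For $l>j$,
$$p_l-p_j=\Big(a(o_{i_l}-o_{i_j}),\;\;e_j+2\sum_{j<r<l}e_r+e_l,\;\;0\Big).$$
This vector is orthogonal to $x_0$ and to $p_1,\dots,p_{j-1}$. It is also orthogonal to $p_j$, because $p_j\cdot(p_l-p_j)=-a^2+|e_j|^2=0$. Hence it is orthogonal to $\pi_j$.

The choices of $i_j$ and of $e_j,\dots,e_l$ give $y_j\cdot(p_l-p_j)=a(y_j^{(i_l)}-y_j^{(i_j)})\le0$. Therefore
$$(y_j-\pi_j)\cdot(p_l-\pi_j)=(y_j-\pi_j)\cdot(p_j-\pi_j)+y_j\cdot(p_l-p_j)\le0.$$
The corresponding inequalities for $x_0,p_1,\dots,p_j$ hold by definition of $\pi_j$. Thus $\pi_j=P_Cy_j$, and the algorithm run on $C$ makes exactly the queries above. Taking $j=k+1$ also shows that
$$\widehat x\in C\quad\Rightarrow\quad\widehat x\in C_{k+1}.\tag{7}$$

*The solution.* Let $\widetilde x=\frac1n\sum_jp_j$. Its components on $\mathbb I$ all equal $s$.

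Write $x\in C$ as $tx_0+(1-t)p$, where $t\in[0,1]$ and $p\in\operatorname{conv}\{p_1,\dots,p_n\}$. The components of $x$ have mean $s+t(1-s)$ on $\mathbb I$ and mean $b$ on $\mathbb J$. They equal $1-\beta+t\beta$ on $\mathbb K$. Using (1) and (6), we obtain
$$\begin{aligned}h(x)-h(\widetilde x)&=t\big(\Delta+m(1-s)\psi'(s)\big)+\frac1N\sum_{i\in\mathbb I}D(x^{(i)},s)\\&\ge\frac{\Delta t}2+\frac1N\sum_{i\in\mathbb I}D(x^{(i)},s).\end{aligned}\tag{8}$$
So $\widetilde x$ minimizes $h$. Direct evaluation gives $h(x_0)-h(\widetilde x)=\Delta-m\psi(s)\le\Delta$.

Moreover, $|\frac1n\sum_j\xi_j|^2=a^2n^{-2}\sum_{r=0}^{n-1}(2r+1)^2\le4na^2/3$. Summing over the three blocks,
$$\|x_0-\widetilde x\|^2\le m+\frac{4ma^2}3+\frac{N\Delta^2}{\alpha^2(N-7n)},$$
which implies (5).

*The error.* If $\widehat x\notin C$, the error is infinite. Otherwise, by (7), we can write $\widehat x=tx_0+(1-t)p$ with $p\in\operatorname{conv}\{p_1,\dots,p_{k+1}\}$. The $n/2$ components of $\widehat x$ with indices $i_{k+2},\dots,i_n$ then equal $t$.

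Since $\psi''\ge\theta$ on $]0,s]$, we have $D(t,s)\ge\frac\theta2\max\{s-t,0\}^2\ge\frac\theta2(s^2-2st)$. By (8) and (6),
$$h(\widehat x)-h(\widetilde x)\ge\frac{\Delta t}2+\frac{m\theta}4(s^2-2st)\ge\frac{m\theta s^2}4\ge\frac{\Delta s}9.\qquad∎$$

### 4.2 Optimal rates

Let $E_k$ be the infimum, over algorithms with $k$ calls, of the worst error $h(\widehat x)-\min h$ over all instances satisfying Assumption 2.2, in all dimensions. Let $s_k>0$ be the unique solution of
$$\Delta s_k=\psi''(s_k)R^2/k^2.$$
This is the junction point at which the two terms of Proposition 3.1 have the same order.

**Theorem 4.3.** Let $\psi$ satisfy Assumption 2.1, and suppose that
$$\max\{1,R\}/k\le s_k\le1,\tag{9}$$
which holds for all large $k$.

(i) For every $M\in[2,+\infty]$,
$$\frac\Delta{72}\min\Big\{s_k,\frac Mk\Big\}\le E_k\le3\Delta s_k.$$
The upper bound is guaranteed by Algorithm 3.1 with $v_0=x_0$ and $s=s_k$. If $M\ge ks_k$, this algorithm is therefore optimal within a factor $216$.

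(ii) If $\psi''(\upsilon)=c\upsilon^{-q}$, then also $E_k\le12q(2\Delta+2^{q-1}c)M/k$. Hence
$$E_k\asymp\min\big\{k^{-2/(q+1)},\,M/k\big\},$$
with constants which depend on $c,q,\Delta,R$, but not on $k$ or $M$.

*Proof.* For large $k$, we have $s_k\le1$. Then $\Delta k^2s_k^3=R^2s_k^2\psi''(s_k)\ge R^2\psi''(1)$, so $ks_k\to+\infty$. This proves the assertion about (9).

The upper bounds follow from Proposition 3.1, and from Proposition 3.2 by letting $\gamma\to+\infty$.

For the lower bound, apply Proposition 4.2 with
$$s=\tfrac18\min\{s_k,M/k\},\qquad\alpha\ge2\Delta\max\{1,1/R\}.$$
Its hypothesis holds, since Assumption 2.1 and (9) give
$$s\psi''(s)\ge8s_k\psi''(s_k)=8\Delta(ks_k/R)^2\ge8\Delta.$$
Next, $a\le4ks=\frac12\min\{ks_k,M\}$, so $2b\le M$. Finally, (5) and $ks_k\ge1$ give
$$\|x_0-\widetilde x\|^2\le\frac{R^2}{16(ks_k)^2}\Big(1+\frac{(ks_k)^2}3\Big)+\frac{R^2}2\le R^2.$$
The instance thus satisfies Assumption 2.2, and the error is at least $\Delta s/9$. ∎

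**Remark 4.4.** Since $f=0$ in the hard instance, the lower bound counts projections onto $C$. It therefore also covers methods which use $\operatorname{prox}_f$ and $P_C$ separately. These include both nested algorithms of [5], as well as alternating direction and primal-dual methods. If such a method projects its final iterate to make it feasible, that projection counts as one call.

### 4.3 Strongly convex priors

**Proposition 4.5.** Let $\psi$ satisfy Assumption 2.1. Let $0<\mu\le\psi''(1)/10$ and $0<17\varepsilon\le\min\{1,\psi''(1)/(7\Delta)\}$. Consider the instances which satisfy Assumption 2.2(i)–(iii) and for which $f$ is strongly convex with modulus $\mu$.

(i) Restarting Algorithm 3.1 gives an error of at most $\varepsilon\Delta$, with a number of calls not exceeding
$$8\sqrt{\psi''(\varepsilon/4)/\mu}+\lceil\log_2(1/\varepsilon)\rceil.$$

(ii) Suppose that $M\ge\max\{2,\,9\varepsilon\sqrt{\psi''(17\varepsilon)/\mu}\}$. Then no algorithm with $k$ calls guarantees this error if
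$$1\le k\le\tfrac18\sqrt{\psi''(17\varepsilon)/\mu}-1.$$

*Proof.* (i): Start from $x_0$ and perform stages $j=0,\dots,J-1$, where $J=\lceil\log_2(1/\varepsilon)\rceil$. Suppose that stage $j$ starts from a point $v_0$ with error at most $2^{-j}\Delta$. Strong convexity gives $\|v_0-\widetilde x\|^2\le2^{1-j}\Delta/\mu$.

Run Algorithm 3.1 with $s=2^{-j-2}$ for $\lceil4\sqrt{\psi''(s)/\mu}\rceil$ iterations. By Proposition 3.1, the new error is at most $2^{-j-1}\Delta$. The last value of $s$ exceeds $\varepsilon/4$, and $\psi''(2\upsilon)\le\psi''(\upsilon)/4$. Summing a geometric series gives the stated number of calls.

(ii): Take $f=\frac\mu2\|\cdot-x_0\|^2$. Then
$$\operatorname{prox}_{\iota_C+\gamma f}y=P_C\Big(\frac{y+\gamma\mu x_0}{1+\gamma\mu}\Big),$$
so the algorithm uses $k$ projections. Apply Proposition 4.2 with $s=17\varepsilon$, which is allowed because $s\theta\ge\psi''(1)/s\ge7\Delta$. The hypotheses give $2b\le M$ and
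$$\mu\Big(1+\frac{4a^2}3\Big)\le s^2\theta\Big(\frac1{10}+\frac1{12}\Big)\le\frac{s^2\theta}5.$$
Let $\widetilde x$ be the minimizer of $g+\iota_C$ constructed there. By (5), $f(\widetilde x)\le\Delta s/20+\mu\Delta^2/\alpha^2$.

Since $f\ge0=f(x_0)$, adding $f$ does not increase the initial gap, and it reduces the error by at most $f(\widetilde x)$. As $\frac19-\frac1{20}>\frac1{17}$, the error exceeds $\Delta s/17=\varepsilon\Delta$ when $\alpha$ is large enough. ∎

## 5 Application to two noise models

In this section, $\Delta$ and $R$ are fixed and $k$ satisfies (9).

### 5.1 First example: signal-dependent Gaussian noise

For a nonzero observation $z^{(i)}$, the data term of [5, Section 5.3] is $\psi_i(\upsilon)=\alpha_i(\upsilon-z^{(i)})^2/\upsilon$. If $2\alpha_i(z^{(i)})^2\le c$ for every $i$, we can take $\psi(\upsilon)=c(\upsilon-1)^2/(2\upsilon)$, so that $q=3$. Theorem 4.3 gives
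$$E_k\asymp\min\{k^{-1/2},M/k\}.$$
The quadratic extension, with $\theta$ of order $k^{3/2}$, is optimal when $M$ is at least of order $k^{1/2}$.

If $\alpha_i=z^{(i)}=1$ on $\mathbb I$, the worst-case exactness threshold is $\overline\theta=2(1+\sqrt{N\Delta})^3$.

### 5.2 Second example: Poisson noise

For a positive count $z^{(i)}$, the data term of [5, Section 5.4] is $\alpha_i\upsilon-z^{(i)}\ln\upsilon$, up to a constant. If all counts are at most $c$, we can take $\psi(\upsilon)=c(\upsilon-1-\ln\upsilon)$, so that $q=2$. Then
$$E_k\asymp\min\{k^{-2/3},M/k\}.$$
For $M\ge\max\{2,(cR^2k/\Delta)^{1/3}\}$, we have explicitly
$$\frac{c^{1/3}}{72}\Big(\frac{\Delta R}k\Big)^{2/3}\le E_k\le3c^{1/3}\Big(\frac{\Delta R}k\Big)^{2/3}.$$
The optimal order is obtained with $\theta$ of order $k^{4/3}$. By contrast, the worst-case exactness threshold for unit counts is $\overline\theta\sim(N\Delta)^2$ as $N\Delta\to+\infty$.

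In this regime, the hard instance has $O(k^{5/3})$ pixels. If $c=1$ and $\Delta\le\frac12\min\{1,R\}$, we may take $\alpha=1$. The instance is then a homogeneous Poisson denoising problem with counts in $\{0,1\}$.

The lower bound is consistent with the known $O(1/k)$ results. On the hard instances, $\|\nabla g(\widetilde x)\|$ is of order $k^{1/3}$, so the dual solution is not uniformly bounded. A Bregman step for the logarithmic kernel would require minimizing a Poisson-type term over $C$, which is a problem of the same kind as the original one.

For a $\mu$-strongly convex prior with $\mu\le c/10$, Proposition 4.5 shows that the optimal number of calls is of order $\sqrt{c/\mu}\,/\varepsilon$ as $\varepsilon\to0$. This holds for every fixed range $M\ge\sqrt{c/\mu}$. The hard instance is the computation of $\operatorname{prox}_{\iota_C+g/\mu}x_0$. Hence the linear rate proved for smooth $g$ in [5, Proposition 3.3] has no size-independent counterpart for Poisson data, whichever deterministic projection-based algorithm is used.

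## 6 Conclusion

The trade-off between accuracy and speed observed in [5] is intrinsic to the problem when the intensity range is large. For deterministic algorithms, and uniformly in the image size, the accelerated quadratic extension can then be improved by a constant factor at most. Under Poisson noise with a strongly convex prior of small modulus, the restarted method is optimal even for a fixed range. For a general convex prior and a fixed range, the optimal rate in both noise models is $M/k$, and a conditional gradient iteration attains it.

Two questions remain open. The first is whether randomization helps, since our construction adapts to the queries. The second is the optimal rate when $N$ is too small to accommodate the construction.

## Appendix A. Proof of Lemma 4.1

Consider the points $u\in[-a,a]^{6n}$ such that $u-S$ is orthogonal to $e_1,\dots,e_{j-1}$ and to $\mathcal Y$. They form a polytope which contains $S$ and is cut out of the cube by at most $2n$ linear equations. A vertex $u$ of this polytope therefore has at least $4n$ components equal to $\pm a$.

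Since $u-S$ is orthogonal to $S$,
$$|u-S|^2=|u|^2-|S|^2\ge4na^2-4(j-1)a^2\ge4a^2.$$
Set $e_j=a(u-S)/|u-S|$. This vector has the required length and orthogonality properties. The point $S+2e_j$ lies on the segment $[S,u]$, and hence in the cube. ∎
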